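# A McNaughton Theorem for Büchi Automata over Complete Chains and Negation-Free LTL over Finite Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-valued verification is usually reduced to classical verification, with one classical instance for each threshold of truth. For deterministic ω-automata this is expensive. Following all thresholds along one path takes a product that is exponential in the length of a finite chain of truth values, and infinite over $[0,1]$. We show that the product can be avoided. Over every complete chain, the value of an $n$-state Büchi automaton is computed by one deterministic program with $O(n^3)$ registers that only compares and copies truth values. Its result is a fixed meet–join combination of the upper and lower limits of the registers. For a chain of $m$ values, this gives a deterministic Muller automaton with $m^{O(n^3)}$ states. For a fixed negation-free LTL formula, comparisons are unnecessary, and the number of states is polynomial in the size of any finite distributive lattice. We also prove that Büchi automata require comparisons and at least $\lfloor n/2\rfloor^2$ registers, and that Rabin or parity acceptance can require $2^{m-1}$ states. Finally, we apply the results to coalitions with perfect information and perfect recall. Deciding whether they can enforce a relation between the values of fixed negation-free path formulas, over an explicitly given finite distributive lattice, is in PSPACE and can be PSPACE-complete.

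## 1. Introduction

McNaughton's theorem [19] states that every Büchi automaton is equivalent to a deterministic Muller automaton. It allows a temporal property to be followed along a path without guessing the future. Games with temporal objectives, and with them the verification of strategic ability [1], rely on this.

Jamroga, Konikowska, Kurpiewski and Penczek [12] interpret ATL\* in finite lattices. Their logic has no negation, but it has a two-valued operator $\to$ that compares truth values. For distributive lattices they reduce model checking to the classical problem. For each join-irreducible element $\ell$, every value $x$ is replaced by the statement "$x\ge\ell$", and a classical model checker is called. We ask what takes the place of McNaughton's theorem in this setting.

### 1.1. Why not one automaton per threshold?

In model checking, the thresholds can be treated one after another, so their costs add up. Other tasks need all thresholds on the same path. A runtime monitor, one of the motivating applications in [12], reads its input only once. A coalition that wants one path property to be at least as true as another needs a single strategy for all thresholds.

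For such tasks the costs multiply. With $m$ linearly ordered values, the product of Safra automata [20] has $2^{O(mn\log n)}$ states. A monitor for 32-bit sensor readings would run about $2^{32}$ classical automata. For real-valued readings it would run infinitely many.

On finite words there is an easy remedy: store the best value of a run into each state. On infinite words this fails, because determinization uses resets, and different thresholds need to reset at different times. We show that on a chain a few reset schedules, shared by all thresholds, are enough.

### 1.2. Contribution and outline

We call a deterministic register program, evaluated through the limits of its registers, a *monitor* (Definition 2.3). The results are as follows.

1. For each $n$, one monitor with $O(n^3)$ registers evaluates $n$-state Büchi automata over every complete chain (Theorem 3.5).
2. For fixed $n$, determinization into Muller automata is therefore polynomial in $|L|$ when $L$ is a finite chain or a finite product of finite chains. It is quasi-polynomial for all finite distributive lattices (Corollary 3.6).
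3. Every negation-free LTL formula $\gamma$ has a monitor with $2^{O(|\gamma|)}$ registers that uses only meet and join. It is correct over all finite distributive lattices and complete chains (Theorem 4.2).
4. For Büchi automata, comparisons and quadratically many registers are necessary. With Rabin or parity acceptance, exponential dependence on the length of the chain is unavoidable (Section 5).
5. For fixed negation-free path formulas over explicitly given finite distributive lattices, enforcing a relation between their values under perfect information and perfect recall is in PSPACE. This bound is attained (Theorem 6.1).

Section 2 gives the definitions. Sections 3 and 4 contain the two constructions, and Section 5 the lower bounds. Section 6 returns to strategic ability, and Section 7 concludes.

### 1.3. Related work

Multi-valued Büchi automata and linear-time verification are studied in [3, 6, 14, 17]. Kupferman and Lustig [14] determinize lattice automata on finite words with $|L|^n$ states, and they complement lattice Büchi automata. We know of no earlier determinization on infinite words that is subexponential in the length of a chain.

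Over the reals, the min–max semantics is known as robustness [9], and its online evaluation on finite prefixes is studied in [5]. Monitors that use registers and deliver their verdict as a limit appear in the work of Henzinger and Saraç [10].

Our first construction waits until a product of matrices loses rank. Waiting for such a descent is familiar from algebraic proofs of McNaughton's theorem [4, 16], which use ideals of a finite semigroup. For matrices over a chain, the depth of the ideal order grows with the chain, whereas the rank has only $n$ values. The rank we use is the Schein rank of fuzzy matrix theory [13]. Optimal assignments in min–max algebra were related to independence in [2].

Our second construction is a negation-free counterpart of the normal form of Lichtenstein, Pnueli and Zuck [18], with registers in place of past formulas. It uses the standard unfolding of LTL [21] and a rewriting rule of Esparza, Rubio and Sickert [8].

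## 2. How to evaluate a specification along a path

### 2.1. Domains of truth values

A *domain* $L$ is a finite distributive lattice or a complete chain, with $\bot\ne\top$. Its *thresholds* are the join-irreducible elements in the first case, and all elements in the second. Put $f_\ell(x)=\top$ if $x\ge\ell$, and $f_\ell(x)=\bot$ otherwise. As in [12], $x\to y$ is $\top$ if $x\le y$, and $\bot$ otherwise. We write
$$\limsup x_t=\bigwedge_s\bigvee_{t\ge s}x_t,\qquad \liminf x_t=\bigvee_s\bigwedge_{t\ge s}x_t .$$
In a finite lattice these are the join and the meet of the values that occur infinitely often.

The following principle is standard.

**Lemma 2.1.** Let $\Phi$ be an expression built from variables by arbitrary meets and joins. For every valuation $x$ in a domain, $\Phi(x)$ is the join of the thresholds $\ell$ with $\Phi(f_\ell\circ x)=\top$.

*Proof.* In a finite distributive lattice, $f_\ell$ preserves meets and joins, and each element is the join of the thresholds below it.

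In a complete chain, induction on $\Phi$ gives
$$\Phi(x)>\ell\ \Rightarrow\ \Phi(f_\ell\circ x)=\top\ \Rightarrow\ \Phi(x)\ge\ell .$$
So the join $s$ in the statement is at most $\Phi(x)$, and no element lies strictly between them. If $s<\Phi(x)$, then $\ell=\Phi(x)$ is the immediate successor of $s$. In that case $f_\ell$ preserves all meets and joins, so $\Phi(f_\ell\circ x)=\top$. This gives $\ell\le s$, a contradiction. ∎

### 2.2. Formulas and automata

*Negation-free LTL* is built from atoms, $\top$ and $\bot$ by $\wedge,\vee,\mathrm X,\mathrm U,\mathrm W$. It is interpreted on infinite sequences of valuations of the atoms in $L$. Conjunction and disjunction are meet and join, $\mathrm X$ shifts time by one, and
$$[\alpha\,\mathrm U\,\beta]_t=\bigvee_{s\ge t}\Big([\beta]_s\wedge\bigwedge_{t\le j<s}[\alpha]_j\Big),\qquad [\alpha\,\mathrm W\,\beta]_t=[\alpha\,\mathrm U\,\beta]_t\vee\bigwedge_{j\ge t}[\alpha]_j .$$
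The value of a formula is its value at time $0$. Thus $\mathrm{GF}$ is $\limsup$ and $\mathrm{FG}$ is $\liminf$.

A transition of an automaton carries a *weight* $w$ and an *acceptance value* $a\le w$. Let $D$ be the set of such pairs $(w,a)$. For a matrix $M$ over $D$, we denote its two components by $M^{\mathsf w}$ and $M^{\mathsf a}$.

**Definition 2.2 (Büchi value).** For a sequence $M_0,M_1,\dots$ of $n\times n$ matrices over $D$, let
$$\mathrm{val}_n(M_0,M_1,\dots)=\bigvee_{q_0,q_1,\dots}\Big(\bigwedge_t M_t^{\mathsf w}(q_t,q_{t+1})\ \wedge\ \limsup_t M_t^{\mathsf a}(q_t,q_{t+1})\Big).$$
We use the same formula, written $\mathrm{val}$, for rectangular matrices of matching sizes.

A lattice Büchi automaton [14] assigns a matrix to each letter. An acceptance value $F(q)$ on states is expressed by $M^{\mathsf a}(p,q)=M^{\mathsf w}(p,q)\wedge F(q)$. Initial values are expressed by a diagonal first matrix. It is therefore enough to compute $\mathrm{val}_n$.

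This also covers every upward closed ω-regular language $W$ over sets of atoms. Take a classical Büchi automaton for $W$, and weight each transition by the meet of the atoms in its letter, joining parallel transitions. By Lemma 2.1, its value on $x$ is $\bigvee\{\ell: f_\ell\circ x\in W\}$.

### 2.3. Monitors

**Definition 2.3 (Monitor).** A *monitor* has finitely many registers, each initially $\bot$ or $\top$. At each step it reads a tuple of truth values and updates all registers simultaneously. Each update is a term in the registers and inputs, built from $\bot,\top,\wedge,\vee,\to$. The *result* is a fixed finite meet–join combination of expressions $\limsup z$ and $\liminf z$, where $z$ ranges over registers. A monitor is *comparison-free* if it does not use $\to$.

A monitor is a piece of syntax, so it can be run over any domain.

A *deterministic Muller automaton over $L$* is a finite deterministic transition system that assigns a value in $L$ to each set of transitions. A word receives the value of the set of transitions used infinitely often. Over a finite $L$, a monitor with $k$ registers is such an automaton with $|L|^k$ states.

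**Example 2.4 (A reporting drone).** A drone should repeatedly detect pollution and then keep its radio link until it reaches a base:
$$\mathrm{GF}\big(\mathsf{pol}\wedge\mathrm X(\mathsf{link}\ \mathrm U\ \mathsf{base})\big).$$
Consider the updates $y:=\mathsf{pol}\vee(y\wedge\mathsf{link})$ and $z:=y\wedge\mathsf{base}$. The value $\limsup z$ can be too high, since one early reading may remain in $y$ forever. A classical automaton clears $y$ after each report. Here that would be wrong: after a report of degree $0.3$, a reading of degree $0.9$ must be cleared for the low thresholds and kept for the high ones.

In this example the correct result is $\limsup z\wedge\limsup\mathsf{pol}$. To check this in the two-valued case, distinguish whether $\mathsf{link}$ fails infinitely often. Lemma 2.1 then gives the general case.

## 3. Determinization of Büchi automata

Until Section 3.4, $L$ is a complete chain.

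### 3.1. Rank and alignment

The set $D$ is a semiring. Addition is the componentwise join, and
$$(w,a)(w',a')=\big(w\wedge w',\ (a\wedge w')\vee(w\wedge a')\big).$$
Its zero is $(\bot,\bot)$ and its unit is $(\top,\bot)$.

We view a sequence of matrices as a layered graph, in which $M_t(p,q)$ labels the edge from $p$ in layer $t$ to $q$ in layer $t+1$. An *$\ell$-path* is a path all of whose weights are at least $\ell$. An edge is *$\ell$-accepting* if its acceptance value is at least $\ell$. An *$\ell$-run* is an infinite $\ell$-path from layer $0$ with infinitely many $\ell$-accepting edges. By Lemma 2.1, $\mathrm{val}$ is the supremum of the $\ell$ for which an $\ell$-run exists.

**Lemma 3.1.** The value of a sequence is unchanged if it is cut into finite blocks and each block is replaced by its product.

*Proof.* An entry of a product has weight at least $\ell$ iff an $\ell$-path connects its two indices across the block. It has acceptance value at least $\ell$ iff some such path has an $\ell$-accepting edge. Hence one sequence has an $\ell$-run iff the other does. ∎

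**Definition 3.2.** The *rank* of a square matrix $P$ over $D$ is the least $r\ge1$ such that $P=AB$, where $A$ has $r$ columns. A square matrix $N$ is *aligned* if, for all distinct indices $q_1,\dots,q_s$, with $q_{s+1}=q_1$,
$$\min_i N^{\mathsf w}(q_i,q_{i+1})\ \le\ \min_i N^{\mathsf w}(q_i,q_i).$$

Clearly $\mathrm{rank}(XPY)\le\mathrm{rank}(P)$. The *order type* of a finite list of values records the outcomes of all comparisons between its members.

**Lemma 3.3.**

1. If $P$ has rank at most $r$, it has a factorization through $r$ indices that uses only $\bot$ and values occurring in $P$. Whether one exists, and a choice of one, can be determined from the order type of these values.
2. Every square matrix becomes aligned after some permutation of its columns.

*Proof.* (1) Round each value down to the nearest one in the stated finite set. This map is monotone on a chain, so it preserves binary meets and joins. It fixes $P$, and hence sends factorizations of $P$ to factorizations of $P$. Finitely many candidates remain, and each can be checked by comparisons.

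(2) Choose a permutation for which the diagonal weights, sorted increasingly, form the lexicographically greatest list. Suppose that a cycle violates alignment. Permuting the columns along it replaces some diagonal weights by weights that all exceed their minimum. This increases the sorted list, a contradiction. ∎

### 3.2. Full rank makes waiting safe

The next lemma is the core of the construction. Under its assumptions, a run that keeps returning to an index can wait there without loss. The conclusion holds for every threshold, although the assumptions mention none.

**Lemma 3.4 (Waiting lemma).** Let $N_0,N_1,\dots$ be aligned $r\times r$ matrices, and suppose that every product $E_{ij}=N_i\cdots N_{j-1}$, $i<j$, has rank $r$. If an infinite $\ell$-path visits the index $v$ infinitely often, then $N_t^{\mathsf w}(v,v)\ge\ell$ for all sufficiently large $t$.

*Proof.* The case $r=1$ is trivial, so let $r>1$. Consider the layers at which the path is at $v$. Colour each set of four such layers by the joint order type of all values in the six products $E_{ij}$ between them. There are finitely many colours, so Ramsey's theorem gives an infinite homogeneous set $X$. Triples from $X$ then share one order type as well.

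*Step 1: each index is indispensable.* Take $i<j<k$ in $X$ and an index $u$. We have $E_{ik}=E_{ij}E_{jk}$, and $E_{ik}$ has rank $r$. Deleting column $u$ of $E_{ij}$ and row $u$ of $E_{jk}$ must therefore lower some component $\kappa_u\in\{\mathsf w,\mathsf a\}$ of some entry $(p_u,q_u)$ of the product. This property depends only on the order type. So the same $p_u,q_u,\kappa_u$ work for all triples in $X$.

Let $a=\min X$, and fix consecutive elements $b<b'$ of $X$ with $a<b$. Choose $c\in X$ so that at least five elements of $X$, including $b$ and $b'$, lie strictly between $a$ and $c$. Call the elements of $X$ between $a$ and $c$ the *cuts*. Put
$$\lambda_u=E_{ac}^{\kappa_u}(p_u,q_u).$$
A path from $p_u$ in layer $a$ to $q_u$ in layer $c$ is *$u$-optimal* if it is a $\lambda_u$-path and, when $\kappa_u=\mathsf a$, it has a $\lambda_u$-accepting edge. Such a path exists. By the choice of $p_u,q_u,\kappa_u$, every $u$-optimal path is at $u$ in every cut.

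*Step 2: there are no detours.* For cuts $i<j$, let
$$R_u=\{(x,y):E_{ij}^{\mathsf w}(x,y)\ge\lambda_u\}.$$
By homogeneity of the quadruples $(a,i,j,c)$, this relation does not depend on $i$ and $j$. Considering three cuts shows that it is transitive. By Step 1 it contains $(u,u)$. We claim that
$$\text{no }y\ne u\text{ satisfies both }(u,y)\in R_u\text{ and }(y,u)\in R_u. \tag{1}$$

Suppose that $y$ does. Take a $u$-optimal path, and if $\kappa_u=\mathsf a$, select one $\lambda_u$-accepting edge on it. Among five cuts $i_1<\dots<i_5$, one of the stretches $[i_1,i_3]$ and $[i_3,i_5]$ contains no selected edge. Replace the path on that stretch by a $\lambda_u$-path that is at $y$ in the middle cut. The result is $u$-optimal and avoids $u$ in a cut, contradicting Step 1.

*Step 3: the best loops are disjoint.* For each $u$, choose a path $\pi_u$ from $u$ in layer $b$ to $u$ in layer $b'$ whose least weight is as large as possible. It is a $\lambda_u$-path. Moreover $\pi_v$ is an $\ell$-path, since the given infinite path is at $v$ in both layers.

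Suppose that $\pi_u$ and $\pi_y$ meet, where $u\ne y$ and $\lambda_u\le\lambda_y$. Exchanging their tails shows that $(u,y),(y,u)\in R_u$, contrary to (1). So the $r$ paths are disjoint. At every step between $b$ and $b'$, their edges form a permutation of the $r$ indices.

*Step 4: these permutations are identities.* Suppose that one of them has a cycle $x_1,\dots,x_s$ with $s\ge2$. Let $\pi_{u_i}$ be the path moving from $x_i$ to $x_{i+1}$ at this step, with subscripts modulo $s$. Among the $u_i$, let $u$ be one with the least $\lambda_u$.

All edges of the cycle have weight at least $\lambda_u$. By alignment, so do the diagonal edges at $x_1,\dots,x_s$. The diagonal edge at $x_i$ leads from $\pi_{u_i}$ onto $\pi_{u_{i-1}}$. Hence $(u_i,u_{i-1})\in R_u$ for all $i$. Since $R_u$ is transitive, this contradicts (1).

Thus $\pi_v$ stays at $v$, and $N_t^{\mathsf w}(v,v)\ge\ell$ for $b\le t<b'$. The intervals $[b,b')$ cover all sufficiently large $t$. ∎

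### 3.3. The monitor

The monitor has one component for each $r=1,\dots,n$. The components run in parallel, as shown in Figure 1.

> **Algorithm** $\mathit{component}(r)$
>
> Keep an $n\times n$ matrix $P$, initially the identity; an $r\times n$ matrix $B$, initially filled with the unit of $D$; and a row vector $\mathbf u\in L^r$, initially filled with $\top$.
>
> On reading a matrix $M$:
>
> 1. Set $P:=PM$.
> 2. If $\mathrm{rank}(P)\le r$, then *tick*:
>    - choose a factorization $P=AB'$ through $r$ indices such that $N=BA$ is aligned;
>    - set $\mathbf u:=\mathbf uN^{\mathsf w}$ (a max–min product), set $B:=B'$, and reset $P$ to the identity;
>    - emit $N$ and $\mathbf u$.

*Figure 1. One component of the monitor for $\mathrm{val}_n$.*

The required factorization exists by Lemma 3.3. Permuting the columns of $A$ together with the rows of $B'$ preserves $AB'$ and permutes the columns of $BA$.

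The result of component $r$ is
$$\Theta_r=\bigvee_{q_1,\dots,q_s}\Big(\limsup \mathbf u(q_1)\wedge\limsup N^{\mathsf a}(q_1,q_2)\wedge\bigwedge_{i=1}^s\big(\liminf N^{\mathsf w}(q_i,q_i)\wedge\limsup N^{\mathsf w}(q_i,q_{i+1})\big)\Big).$$
The join ranges over nonempty lists of distinct indices, and $q_{s+1}=q_1$. Emitted values are copied into output registers. Between ticks, the output registers used under $\limsup$ hold $\bot$, and those used under $\liminf$ hold $\top$. In particular, $\Theta_r=\bot$ if the component ticks finitely often.

**Theorem 3.5 (Determinization theorem).** For every $n$ there is a monitor with $O(n^3)$ registers that computes $\mathrm{val}_n$ over every complete chain.

*Proof.* We take $\Theta_1\vee\dots\vee\Theta_n$ as the result.

*The program is a monitor.* Each component has $O(n^2)$ registers. By Lemma 3.3, every choice can be fixed as a function of the order type of the registers, the inputs, $\bot$ and $\top$. Each new register value is one of those values. An order type is tested by a meet of terms $x\to y$ and $(x\to y)\to\bot$. So each update is a finite join of such tests, each met with the value to be copied. These terms do not depend on the chain.

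*No component overestimates.* Suppose that component $r$ ticks infinitely often. Let $P_j=A_jB_j$ be the factorization at its $j$-th tick, and let $B_0$ be the initial content of $B$. It emits $N_j=B_jA_{j+1}$ for $j\ge0$. Prefixing $B_0$ does not change the value, so Lemma 3.1 gives
$$\mathrm{val}(M_0,M_1,\dots)=\mathrm{val}(B_0,A_1,B_1,A_2,\dots)=\mathrm{val}(N_0,N_1,\dots). \tag{2}$$
By Lemma 2.1, $\Theta_r$ is the supremum of the $\ell$ for which some list $q_1,\dots,q_s$ has the following properties in $N_0,N_1,\dots$:

- (a) in infinitely many layers, $q_1$ is reached from layer $0$ by an $\ell$-path;
- (b) the diagonal weights at all $q_i$ are eventually at least $\ell$;
- (c) each edge $(q_i,q_{i+1})$ has weight at least $\ell$ infinitely often, and $(q_1,q_2)$ is $\ell$-accepting infinitely often.

Such a list yields an $\ell$-run. Reach $q_1$ in a late layer, then go around the cycle forever, waiting on the diagonal until a suitable next edge appears. By (2), $\Theta_r\le\mathrm{val}_n$.

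*One component is exact.* Component $n$ ticks at every step. Let $r$ be least such that component $r$ ticks infinitely often. If $r>1$, component $r-1$ eventually stops ticking. Its matrix $P$ then has rank at least $r$ at every step, and so does every sufficiently late product of consecutive inputs. Since
$$P_j\cdots P_k=A_j\,(N_j\cdots N_{k-1})\,B_k,$$
all sufficiently late products of consecutive $N_j$ have rank $r$. For $r=1$ this holds by definition. So Lemma 3.4 applies to a tail of $N_0,N_1,\dots$.

Take an $\ell$-run in $N_0,N_1,\dots$. The pairs of indices that it traverses infinitely often form a strongly connected graph. One of these pairs, $(q_1,q_2)$, is traversed infinitely often as an $\ell$-accepting edge. Complete it to a simple cycle in that graph. The run itself witnesses (a) and (c), and Lemma 3.4 gives (b). Hence $\Theta_r\ge\ell$, and by (2), $\Theta_r\ge\mathrm{val}_n$. ∎

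### 3.4. Finite distributive lattices

**Corollary 3.6.** Let $L$ be a finite distributive lattice whose join-irreducible elements are partitioned into chains $C_1,\dots,C_k$. Every $n$-state Büchi automaton over $L$ is equivalent to a deterministic Muller automaton with
$$\Big(\prod_{i=1}^k(|C_i|+1)\Big)^{O(n^3)}$$
states. This gives $|L|^{O(n^3)}$ states if $L$ is a chain or a product of chains, and $|L|^{O(n^3\log|L|)}$ states in general.

*Proof.* The map $h_i(x)=|\{\ell\in C_i:\ell\le x\}|$ sends $L$ to a chain with $|C_i|+1$ elements. It preserves meets and joins, so it commutes with $\mathrm{val}_n$. Together the $h_i$ are injective. Run the monitor of Theorem 3.5 on each of the $k$ images.

For a product of chains, the partition by factors gives $\prod_i(|C_i|+1)=|L|$. In general, Dilworth's theorem lets us take $k$ equal to the size of an antichain of join-irreducible elements. Different subsets of that antichain have different joins, so $k\le\log_2|L|$. Finally, $|C_i|+1\le|L|$. ∎

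## 4. Temporal formulas need no comparisons

For the path formulas of [12] we can obtain a polynomial bound over every finite distributive lattice. The result of a comparison-free monitor is an expression in meets and joins, and so is the value of a formula. By Lemma 2.1, they agree over all domains once they agree over $\{\bot,\top\}$. We therefore work with two values in this section.

### 4.1. Unfolding a formula

Let $\delta$ leave atoms, constants and formulas $\mathrm X\alpha$ unchanged, and let it commute with $\wedge$ and $\vee$. For $\chi=\alpha\,\mathrm U\,\beta$ or $\chi=\alpha\,\mathrm W\,\beta$, put
$$\delta(\chi)=\delta(\beta)\vee(\delta(\alpha)\wedge\mathrm X\chi).$$
Bring each $\delta(\psi)$ into disjunctive form by distributing $\wedge$ over $\vee$.

A *step* from a set $S$ of subformulas picks a disjunct of $\delta(\psi)$ for each $\psi\in S$. It is *enabled* if the atoms occurring as conjuncts of the picked disjuncts are true. If $\mathrm X\psi'$ is a conjunct of the disjunct picked for $\psi$, we call $\psi'$ a *child* of $\psi$. The step leads to the set of all children. Let $g_{S,S'}$ be the meet–join term in the atoms saying that some step from $S$ to $S'$ is enabled.

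We use two standard facts [21].

- $\bigwedge S$ holds at time $t$ iff, for some $S'$, $g_{S,S'}$ holds at $t$ and $\bigwedge S'$ holds at $t+1$.
- A formula $\varphi$ without $\mathrm W$ holds at $t$ iff some sequence of enabled steps starting at $t$ leads from $\{\varphi\}$ to $\emptyset$.

For such a $\varphi$, its *detector* has a register $z_S$ for each set of subformulas. All are initially $\bot$, and
$$z_{S'}:=g_{\{\varphi\},S'}\vee\bigvee_{S\ne\emptyset}(z_S\wedge g_{S,S'}).$$
Thus $z_\emptyset$ is true when some sequence of steps has just reached $\emptyset$. As in Example 2.4, one early starting point may make it true infinitely often. The next lemma corrects this error without negation.

**Lemma 4.1.** If $\varphi$ contains no $\mathrm W$, then
$$\mathrm{GF}\varphi\ \equiv\ \mathrm{GF}z_\emptyset\ \wedge\bigwedge_{\chi=\alpha\mathrm U\beta}\Big(\big(\mathrm{GF}\beta\wedge\mathrm{GF}\varphi[\chi:=\top]\big)\vee\mathrm{GF}\varphi[\chi:=\bot]\Big), \tag{3}$$
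where $\chi$ ranges over the $\mathrm U$-subformulas of $\varphi$.

*Proof.* Suppose that $\mathrm{GF}\varphi$ holds. Then so does $\mathrm{GF}z_\emptyset$. Fix $\chi$. If $\mathrm{GF}\beta$ holds, the first disjunct follows by monotonicity. Otherwise $\chi$ is eventually false, and the second disjunct holds.

Conversely, suppose that the right side holds. If sequences reaching $\emptyset$ start arbitrarily late, then $\mathrm{GF}\varphi$ holds. Otherwise arbitrarily long sequences share a starting time. By König's lemma there is an infinite sequence of enabled steps through nonempty sets. A second application gives an infinite chain of children in it.

A child is a proper subformula of its parent, except when a $\mathrm U$-formula is its own child. So some $\chi=\alpha\,\mathrm U\,\beta$ is its own child at all late times. Choose a minimal such $\chi$. At each late time, the disjunct picked for $\chi$ includes a disjunct of $\delta(\alpha)$. The children contributed by the latter are subformulas of $\alpha$. By minimality they start no infinite chain, so they are true, by induction on their finite trees of descendants. Hence $\alpha$ holds at all late times.

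Now use the conjunct of (3) for this $\chi$. If its first disjunct holds, then $\mathrm{FG}\alpha$ and $\mathrm{GF}\beta$ make $\chi$ true from some time on, and $\mathrm{GF}\varphi$ follows. Its second disjunct implies $\mathrm{GF}\varphi$ by monotonicity. ∎

### 4.2. The comparison-free monitor

**Theorem 4.2.** Every negation-free LTL formula $\gamma$ has a comparison-free monitor with $2^{O(|\gamma|)}$ registers that computes its value over every finite distributive lattice and every complete chain.

*Proof.* We treat formulas as circuits, so a shared subformula counts once. Replace the left argument $\alpha$ of each $\mathrm U$ or $\mathrm W$ by $\alpha\vee\beta$, where $\beta$ is its right argument. This preserves the meaning.

The *dual* of $\varphi$ is the property $\varphi^d(x)=\neg\varphi(\neg x)$. Since right arguments now imply left arguments, the dual is obtained by exchanging $\wedge$ with $\vee$ and $\top$ with $\bot$, and putting
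$$(\alpha\,\mathrm U\,\beta)^d=\beta^d\,\mathrm W\,\alpha^d,\qquad(\alpha\,\mathrm W\,\beta)^d=\beta^d\,\mathrm U\,\alpha^d .$$
The implication between the arguments survives dualization and all substitutions below. A comparison-free monitor is dualized by the same exchanges, together with $\limsup\leftrightarrow\liminf$. So a monitor for $\mathrm{GF}\alpha^d$ yields one for $\mathrm{FG}\alpha$.

We first construct monitors for formulas $\mathrm{GF}\varphi$. The induction is on the total number of $\mathrm U$- and $\mathrm W$-nodes, and then on the number of $\mathrm W$-nodes. If $\varphi$ has no $\mathrm W$, apply (3). If it has a subformula $\chi=\alpha\,\mathrm W\,\beta$, apply the rule from [8]:
$$\mathrm{GF}\varphi\ \equiv\ \big(\mathrm{FG}\alpha\wedge\mathrm{GF}\varphi[\chi:=\top]\big)\vee\mathrm{GF}\varphi[\chi:=\alpha\,\mathrm U\,\beta].$$
The rule is valid because $\chi$ is true from some time on when $\mathrm{FG}\alpha$ holds, and equals $\alpha\,\mathrm U\,\beta$ otherwise. In both cases of the induction, all formulas on the right are smaller.

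To treat $\gamma$ itself, introduce a register $y_S$ for each set of its subformulas. Initially only $y_{\{\gamma\}}$ is true, and $y_{S'}:=\bigvee_S(y_S\wedge g_{S,S'})$. At every time $t$, the formula $\bigvee_S(y_S\wedge\bigwedge S)$ holds iff $\gamma$ holds at time $0$. Therefore
$$\gamma\ \equiv\ \bigvee_S\mathrm{GF}\Big(y_S\wedge\bigwedge S\Big).$$
Apply the previous construction to each disjunct, with $y_S$ as an extra atom.

There are $2^{O(|\gamma|)}$ starting circuits, each of size $O(|\gamma|)$. Every formula in the recursion comes from a subcircuit of one of them, possibly dualized. Each of its $\mathrm U$- or $\mathrm W$-nodes is kept, changed to the other operator, or replaced by a constant. So $2^{O(|\gamma|)}$ detectors suffice, each with $2^{O(|\gamma|)}$ registers. ∎

**Corollary 4.3.** Over a finite distributive lattice $L$, every negation-free LTL formula $\gamma$ has a deterministic Muller automaton with $|L|^{2^{O(|\gamma|)}}$ states.

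A doubly exponential dependence on the formula is unavoidable already with two truth values [15].

## 5. Impossibility results

### 5.1. Büchi automata need comparisons

Theorem 4.2 does not extend to automata, so the operator $\to$ is essential in Theorem 3.5.

**Theorem 5.1.** No comparison-free monitor computes $\mathrm{val}_2$, even over $\{\bot,\top\}$.

*Proof.* We use four letters:

- $I$ is the identity matrix and $S$ swaps the two indices, both without accepting edges;
- $E$ is $I$ with an additional accepting edge from $1$ to $2$;
- $T$ has all values equal to $\top$.

A word over $I,S,E$ consists of two tracks, and each $E$ connects one to the other. It has value $\top$ iff $E$ occurs infinitely often after an even number of swaps and infinitely often after an odd number. A prefix of $T$'s does not affect this.

Suppose that a comparison-free monitor computes $\mathrm{val}_2$. Its transitions are monotone in both the state and the letter. Choose $k\ge2$ such that $T^k$ acts idempotently on the states, and let $x^*$ be the state reached by $T^k$. Every state reached by a word whose length is a positive multiple of $k$ is at most $x^*$.

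Let $g=I^{k-1}S$. Choose an even $j>0$ such that $g^j$ acts idempotently, and put $x=x^*g^j$. From $x^*g\le x^*$ we get $xg\le x$. Then $x\ge xg\ge\dots\ge xg^j=x$, so $xg=x$.

Let $g'$ be $g$ with its first letter changed to $E$, and let $h=g'g^j$. Since $g'\ge g$, we have $xh\ge x$. Since $xg'\le x^*$, we have $xh\le x$. Thus $g$ and $h$ are both loops at $x$.

The words $T^kg^j(hg)^\omega$ and $T^kg^j(hhg)^\omega$ therefore visit the same states infinitely often, and they receive the same result. But $g$ and $h$ each contain an odd number of swaps. So the first word has value $\bot$ and the second has value $\top$. ∎

### 5.2. Quadratically many registers are necessary

On finite words, $n$ registers suffice. Infinite words need more.

**Theorem 5.2.** Let $n\ge2$, $h=\lfloor n/2\rfloor$ and $m>h$. Over the chain $\{0,\dots,m-1\}$, every deterministic Muller automaton for $\mathrm{val}_n$ has at least $\lfloor(m-1)/h\rfloor^{h^2}$ states. Consequently, a monitor that computes $\mathrm{val}_n$ over all finite chains has at least $h^2$ registers.

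*Proof.* Put $b=\lfloor(m-1)/h\rfloor$ and $J_i=\{(i-1)b+1,\dots,ib\}$. We use indices $a_1,\dots,a_h,c_1,\dots,c_h$. Each of the following letters has a loop of weight $\top$ at every $a_i$. All unmentioned values are $\bot$.

- For each $h\times h$ array $Y$ with $Y_{ij}\in J_i$, the letter $Y$ has edges $a_i\to c_j$ of weight $Y_{ij}$.
- For $\ell\in J_i$ and $j\le h$, the letter $\rho_{\ell,j}$ has an edge $c_j\to a_i$ with weight and acceptance value $\ell$.
- The letter $\rho_*$ has no further edges.

A *round* is an array followed by a $\rho$-letter. For $\ell\in J_i$, call the following rounds *$\ell$-safe*: all $Y\rho_*$, all $Y\rho_{\ell',j}$ with $\ell'<\ell$, and all $Y\rho_{\ell,j}$ with $Y_{ij}<\ell$.

A sequence of rounds that are eventually $\ell$-safe has value below $\ell$. Indeed, every late $\ell$-accepting edge leads to $a_i$, and from there no $\ell$-path reaches another one. In contrast, infinitely many rounds $Y\rho_{\ell,j}$ with $Y_{ij}\ge\ell$ give value at least $\ell$.

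Every $\ell$-safe round is $(\ell+1)$-safe. Among the states reachable by rounds, we can therefore choose sets $Z_{hb}\supseteq\dots\supseteq Z_1$, where $Z_\ell$ is a minimal nonempty set closed under $\ell$-safe rounds. By minimality, such rounds connect any two states of $Z_\ell$. Fix $z\in Z_1$.

Suppose that two different arrays $Y,Y'$ lead from $z$ to the same state, with $Y_{ij}<Y'_{ij}=\ell$. Since $z\in Z_\ell$, there are loops $Y\rho_{\ell,j}\,v$ and $Y'\rho_*\,v'$ at $z$ made of $\ell$-safe rounds. After a sequence of rounds leading to $z$, the continuations
$$(Y\rho_{\ell,j}\,v\;Y'\rho_*\,v')^\omega\qquad\text{and}\qquad(Y'\rho_{\ell,j}\,v\;Y\rho_*\,v')^\omega$$
use the same transitions. The first has value below $\ell$ and the second at least $\ell$, a contradiction.

Hence there are at least $b^{h^2}$ states. A monitor with $k$ registers has $m^k$ states, and letting $m$ grow gives $k\ge h^2$. ∎

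### 5.3. Rabin and parity acceptance stay exponential

The result of our monitors may be a meet of several upper limits. A construction that, like Safra's, produces a Rabin condition for each threshold cannot achieve a polynomial bound. The proof adapts a familiar argument for memory lower bounds [7].

**Proposition 5.3.** Consider $\mathrm{GF}p\wedge\mathrm{GF}q$ over $\{0,\dots,m-1\}$. Suppose that, on one deterministic transition system, each property "the value is at least $\ell$" is given by a Rabin condition. Then the system has at least $2^{m-1}$ states.

*Proof.* Let $\Sigma_\ell$ consist of the letters $(i,0)$ and $(0,i)$ with $i\le\ell$. We show by induction that a nonempty set $Z$ of reachable states closed under $\Sigma_\ell$ has at least $2^\ell$ elements. This is clear for $\ell=0$.

For $\ell>0$, choose minimal nonempty sets $X,Y\subseteq Z$ closed under $\Sigma_{\ell-1}\cup\{(\ell,0)\}$ and $\Sigma_{\ell-1}\cup\{(0,\ell)\}$, respectively. A common state would carry a loop $v$ over the first alphabet containing $(\ell,0)$, and a loop $v'$ over the second containing $(0,\ell)$. Then $v^\omega$ and $v'^\omega$ have value below $\ell$, whereas $(vv')^\omega$ has value $\ell$. This is impossible, because a Rabin condition rejects the union of two rejected sets.

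So $X$ and $Y$ are disjoint, and each has at least $2^{\ell-1}$ elements by induction. ∎

## 6. Comparing path formulas under one strategy

In [12], the operator $\to$ compares state formulas. Thus $\langle\!\langle A\rangle\!\rangle\gamma_1\to\langle\!\langle A\rangle\!\rangle\gamma_2$ compares two abilities, which may use different strategies. An assumption–guarantee requirement asks for one strategy such that $[\gamma_1]\le[\gamma_2]$ on each outcome.

More generally, fix negation-free LTL formulas $\gamma_1,\dots,\gamma_s$. An instance of their *enforcement problem* consists of:

- an explicitly given finite distributive lattice $L$ and a relation $R\subseteq L^s$;
- a finite concurrent game structure with atoms valued in $L$, as in [12];
- an initial state and a coalition $A$.

The question is whether $A$ has a strategy, with perfect information and perfect recall, such that $([\gamma_1],\dots,[\gamma_s])\in R$ on every outcome. The product over thresholds can give an arena exponential in $|L|$. Corollary 4.3 gives a polynomial one.

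**Theorem 6.1.** For all fixed negation-free $\gamma_1,\dots,\gamma_s$, the enforcement problem is in PSPACE. For $\mathrm{GF}p$ and $\mathrm{GF}q$ it is PSPACE-complete, already over chains.

*Proof.* Take the product of the structure with the monitors of Theorem 4.2. Let the coalition choose its actions first and the other agents second. This is a turn-based game of polynomial size.

For each threshold $\ell$, the statement $[\gamma_i]\ge\ell$ is a fixed Boolean combination of statements saying that some set of positions is visited infinitely often. Listing the tuples of $R$ gives a winning condition of the same kind and of polynomial size. Games with such Emerson–Lei conditions can be solved in PSPACE [11].

For hardness we use a reduction in the style of [11]. Consider $Q_kx_k\cdots Q_1x_1\,\psi$, with $\psi$ in disjunctive normal form. Eve owns the existential variables and Adam the universal ones. They play infinitely many rounds, each ending with one *audit* of a variable.

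In a round, the owners announce values for $x_k,\dots,x_1$ in this order. The opponent may audit any announcement, which ends the round. If nobody does, Eve picks a term of $\psi$ and Adam picks a literal in it. Its variable is then audited, with the value that makes the literal true if Eve owns it, and false if Adam does.

An audit of $x_j$ sets $(p,q)$ to $(2j+1,2j)$ for the value $1$, and to $(2j,2j+1)$ for the value $0$. Elsewhere $(p,q)=(0,0)$. The two upper limits determine the largest $j$ audited infinitely often, and whether its audited value is eventually constant. Define $R$ so that the owner of $x_j$ wins exactly when it is.

The winner of the quantified formula announces values according to a fixed winning strategy for that formula. This player picks a true term (Eve) or a false literal (Adam). The player audits exactly those announcements of the opponent that differ from the variable's last audited value, initially $0$.

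Then every audit of an opponent's variable changes its audited value. Every audit of the player's own $x_j$ gives a value determined by the last audited values of the opponent's variables above $j$. For the largest $j$ audited infinitely often, those values are eventually constant. So the same player wins the game, whoever owns $x_j$. ∎

## 7. Conclusions

Over complete chains, the number of registers needed to evaluate a Büchi automaton deterministically does not depend on the number of truth values. The construction compresses the input whenever its rank drops, and it matches consecutive blocks by an optimal assignment. It needs the comparison operator of [12]. For negation-free LTL, meet and join suffice, and the resulting automata are polynomial in the size of any finite distributive lattice.

Our bounds concern registers and states. The update terms and the final meet–join combination may be exponentially large in $n$, and for two truth values Safra's construction is smaller. A monitor also gives the value only in the limit, as is unavoidable for liveness properties.

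Two questions remain open. The optimal number of registers over chains lies between $\lfloor n/2\rfloor^2$ and $O(n^3)$. For Büchi automata over arbitrary finite distributive lattices, we have proved only a quasi-polynomial bound in $|L|$, and we do not know whether it can be made polynomial.

## References

[1] R. Alur,T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *Journal of the ACM* 49(5), 2002.

[2] P. Butkovič, K. Cechlárová, P. Szabó. Strong linear independence in bottleneck algebra. *Linear Algebra and its Applications* 94, 1987.

[3] M. Chechik, B. Devereux, A. Gurfinkel. Model-checking infinite state-space systems with fine-grained abstractions using SPIN. *SPIN*, 2001.

[4] T. Colcombet. Green's relations and their use in automata theory. *LATA*, 2011.

[5] J. V. Deshmukh, A. Donzé, S. Ghosh, X. Jin, G. Juniwal, S. A. Seshia. Robust online monitoring of signal temporal logic. *Formal Methods in System Design* 51, 2017.

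[6] M. Droste, W. Kuich, G. Rahonis. Multi-valued MSO logics over words and trees. *Fundamenta Informaticae* 84, 2008.

[7] S. Dziembowski, M. Jurdziński, I. Walukiewicz. How much memory is needed to win infinite games? *LICS*, 1997.

[8] J. Esparza, R. Rubio, S. Sickert. Efficient normalization of linear temporal logic. *Journal of the ACM* 71(2), 2024.

[9] G. E. Fainekos, G. J. Pappas. Robustness of temporal logic specifications for continuous-time signals. *Theoretical Computer Science* 410, 2009.

[10] T. A. Henzinger, N. E. Saraç. Quantitative and approximate monitoring. *LICS*, 2021.

[11] P. Hunter, A. Dawar. Complexity bounds for regular games. *MFCS*, 2005.

[12] W. Jamroga, B. Konikowska, D. Kurpiewski, W. Penczek. Multi-valued verification of strategic ability. *Fundamenta Informaticae* 175, 2020. arXiv:2310.20344.

[13] K. H. Kim, F. W. Roush. Generalized fuzzy matrices. *Fuzzy Sets and Systems* 4, 1980.

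[14] O. Kupferman, Y. Lustig. Lattice automata. *VMCAI*, 2007.

[15] O. Kupferman, M. Y. Vardi. From linear time to branching time. *ACM Transactions on Computational Logic* 6(2), 2005.

[16] B. Le Saëc, J.-É. Pin, P. Weil. Semigroups with idempotent stabilizers and applications to automata theory. *International Journal of Algebra and Computation* 1, 1991.

[17] Y. Li, M. Droste, L. Lei. Model-checking of linear-time properties in multi-valued systems. arXiv:1212.2154.

[18] O. Lichtenstein, A. Pnueli, L. Zuck. The glory of the past. *Logics of Programs*, 1985.

[19] R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Information and Control* 9, 1966.

[20] S. Safra. On the complexity of ω-automata. *FOCS*, 1988.

[21] M. Y. Vardi. An automata-theoretic approach to linear temporal logic. In *Logics for Concurrency*, LNCS 1043, 1996.
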